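# The Price of Silence in Multi-Source Submodular Streaming: Exact Approximation Ratio and Minimum Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization with a cardinality constraint $k$ when the data arrives in $m$ streams at $m$ machines. Kazemi et al. (2019) obtain the ratio $1/2-\epsilon$ by communicating $O(k\log C)$ elements while the streams run. Here $C$ is the optimum divided by the best singleton value seen at the start, so it can be arbitrarily large. We ask what is possible if the machines stay silent until the streams end.

For every $m\ge2$, the optimal silent ratio as $k$ grows is exactly
$$\frac{1}{1+\sqrt m}.$$
A deterministic algorithm comes arbitrarily close to it with $O(k)$ memory per machine and $O(k)$ communication. Beating it by any constant is, up to constant factors, as expensive as reaching $1/2-\epsilon$. With $N$ elements and total local memory $M\ge k$, every fixed ratio strictly between $1/(1+\sqrt m)$ and $1/2$ takes $\Theta(k\min\{\log C,N/M\})$ communicated elements and $\Theta(\min\{k\log C,N/M\})$ synchronizations. In particular, the factor $\log C$ is necessary already for two streams. The lower bounds hold for randomized algorithms with unlimited computation in the element-store oracle model.

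## 1 Introduction

Summaries of news feeds, video and sensor data are often drawn from several sources at once, and their quality is commonly measured by a submodular function. Write $f(e\mid S)=f(S\cup\{e\})-f(S)$. A function $f:2^V\to\mathbb R_{\ge0}$ is **submodular** if $f(e\mid A)\ge f(e\mid B)$ whenever $A\subseteq B$ and $e\notin B$. It is **monotone** if these gains are non-negative. Given such a function with $f(\varnothing)=0$, we want to approximate
$$\mathrm{OPT}=\max_{S\subseteq V,\ |S|\le k}f(S),$$
which we assume to be positive.

On a single stream, Sieve-Streaming++ (Kazemi et al., 2019) achieves $1/2-\epsilon$ and stores $O(k/\epsilon)$ elements. The same paper treats $m$ simultaneous streams. Its algorithm, Batch-Sieve-Streaming++, keeps the candidate solutions in a shared memory and preserves the ratio. It communicates $O(k\log C/\epsilon^2)$ elements, where $C=\mathrm{OPT}/\Delta_0$ and $\Delta_0$ is the largest singleton value seen when a buffer first fills.

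The factor $\log C$ pays for keeping the shared solutions current as the optimum grows. Yet a solution is required only once, at the end, and most of the communicated elements may be obsolete by then. This suggests a question: *do the sources need to talk while the streams are running, and what exactly is lost if they do not?*

The answer is governed by the number
$$\rho_m=\frac1{1+\sqrt m}.$$
It equals the familiar $1/2$ for one source, $\sqrt2-1$ for two, and $1/3$ for four. Every smaller ratio is achievable in silence. Every larger ratio forces the sources to communicate $\Omega(k)$ elements for each constant-factor growth of the optimum, as long as the streams are long compared with the memory.

## 2 Related Work

Badanidiyuru et al. (2014) introduced the threshold sieve and its $1/2-\epsilon$ guarantee. Norouzi-Fard et al. (2018) showed that $1/2$ is optimal for small-memory algorithms that query only feasible sets, and Feldman et al. (2020) removed the restriction on queries. Huang et al. (2020) formalized the element-store model, in which an algorithm can query and output only the elements it has kept. The last two papers both use a sequence of levels, each hiding one valuable element among many that are indistinguishable from it on arrival. We borrow this device.

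For data that is stored on $m$ machines, GreeDi (Mirzasoleiman et al., 2013) merges local greedy solutions. Barbosa et al. (2015) proved that it achieves $\Omega(1/\min\{\sqrt k,m\})$ on arbitrary partitions. Random partitions allow constant ratios (Barbosa et al., 2015; Mirrokni and Zadimoghaddam, 2015).

Indyk et al. (2014) showed that composable core-sets for coverage lose a factor $\tilde\Omega(\sqrt k)$ when there are many machines. Assadi and Khanna (2018) proved polynomial losses for general protocols with a constant number of rounds. In these constructions, ordinary elements on different machines mostly cover the same points, while hidden elements cover private ones. We borrow this idea too. It suggests a square-root loss, but those results do not give the ratio for a fixed $m$ or separate two sources from one.

Lower bounds built from geometrically growing scales are standard in distributed monitoring (Cormode et al., 2008). There an answer must be maintained at all times, whereas our algorithms answer only at the end.

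**Contributions.** Table 1 summarizes our results.

- We show that independent runs of Sieve-Streaming++ can be merged into a solution with ratio arbitrarily close to $\rho_m$ (Theorem 1).
- We construct a submodular function whose gap matches $\rho_m$ for every $m$. This is our main technical contribution. It gives lower bounds on both communication and synchronization (Theorem 2).
- We match both lower bounds with a buffered variant of the sieve (Theorem 3).

| Algorithm | Ratio | Communication | Synchronizations | Reference |
|---|---|---|---|---|
| Batch-Sieve-Streaming++, buffer size $B$ | $1/2-\epsilon$ | $O(k\log C)$ | $O(N/B)$ | Kazemi et al. (2019) |
| Silent-Sieve | $\rho_m-\epsilon$ | $O(k)$ | $0$ | Theorem 1 |
| Any algorithm | $\rho_m+\epsilon$ | $\Omega(k\min\{\log C,N/M\})$ | $\Omega(\min\{k\log C,N/M\})$ | Theorem 2 |
| Buffered sieve | $1/2-\epsilon$ | $O(k\min\{\log C,N/M\})$ | $O(\min\{k\log C,N/M\})$ | Theorem 3 |

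*Table 1: Multi-source streaming for fixed $m\ge2$ and $\epsilon$.*

## 3 Silent Multi-Source Streaming

### 3.1 The Model

A total of $N$ elements $e_1,\dots,e_N$ arrive one at a time, each at one of $m$ sources. The function, the order and the assignment to sources are fixed in advance.

An arriving element is *private* to its source. The source may keep it, discard it for good, or *publish* it to a shared memory. A source may query $f$ on any set formed from its own private elements and the published elements. Queries are the only way to learn about $f$. The output is a set of at most $k$ published elements.

A *step* lasts from one arrival until the next, and the last step lasts until the output. We measure three resources.

- The **memory** $M$ bounds the total number of private elements held at the end of a step.
- The **communication** is the number of published elements, as in Kazemi et al. (2019).
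- A **synchronization** is a step, other than the last, in which something is published.

An algorithm is **silent** if it never synchronizes. In our lower bounds, computation, query size and shared memory are unlimited, and the sources may store and exchange numerical information for free. Our algorithms query only sets of size at most $k$.

An input is *$C$-bounded* if $\mathrm{OPT}\le C\cdot f(\{e_1\})$. Such an input also has $\mathrm{OPT}/\Delta_0\le C$, so our lower bounds apply to the parameter of Kazemi et al.

### 3.2 The Silent-Sieve Algorithm

We first recall Sieve-Streaming++. For a threshold $\tau>0$, the *sieve* $S_\tau$ starts empty and accepts an element $e$ if $|S_\tau|<k$ and $f(e\mid S_\tau)\ge\tau$. Consequently,
$$f(S_\tau)\ge\tau|S_\tau|,\qquad\text{and if }|S_\tau|<k\text{, then }f(e\mid S_\tau)<\tau\text{ for every processed }e.\tag{1}$$

Sieve-Streaming++ uses the grid $\Gamma=\{(1+\epsilon)^j:j\in\mathbb Z\}$. It records the largest value $b\le\mathrm{OPT}$ of any singleton or maintained sieve seen so far, and it drops the thresholds below $b/(2k(1+\epsilon))$. Sieves whose threshold exceeds every singleton value are empty and need not be stored. Thus $O(\log(2k)/\epsilon)$ sieves are active. By (1), each has at most $b/\tau$ elements, and summing over the grid gives at most $2k(1+\epsilon)^2/\epsilon$ elements in total.

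In Silent-Sieve, each source runs this algorithm on its own and sends nothing until the end. To merge the results, we take a *largest* local sieve and complete it greedily from the others.

---
**Algorithm 1: Silent-Sieve**

1. Each source $i$ runs Sieve-Streaming++ on its stream, obtaining sieves $S_{i,\tau}$ and a value $b_i$.
2. Let $b=\max_i b_i$. Let $\tau_1<\dots<\tau_\ell$ be the points of $\Gamma$ in $\big[\frac{b}{2k(1+\epsilon)},\frac{(m+2)b}{2k}\big]$.
3. Set $u\gets1$ and $v\gets\ell+1$.
4. While $v>u+1$, let $j=\lfloor(u+v)/2\rfloor$. If $f(\mathrm{Merge}(\tau_j))\ge2\rho_mk\tau_j$, set $u\gets j$. Otherwise set $v\gets j$.
5. Return $\mathrm{Merge}(\tau_u)$.

**Algorithm 2: Merge$(\tau)$**

1. Let $U=\bigcup_iS_{i,\tau}$. Let $A$ be a sieve $S_{i,\tau}$ of largest cardinality. Publish $A$ and set $S\gets A$.
2. While $|S|<k$ and $S\ne U$, publish an element $e\in U\setminus S$ that maximizes $f(e\mid S)$, and add it to $S$.
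3. Return $S$.
---

The set $U$ is never collected in one place. In each greedy step, every source reports its best gain and only the winner publishes an element.

**Theorem 1.** *For all $m,k\ge1$ and $0<\epsilon\le1$, Silent-Sieve is deterministic and silent, and*

1. *its output has value at least $\rho_m\mathrm{OPT}/(1+\epsilon)$;*
2. *each source stores $O(k/\epsilon)$ elements and makes $O(\log(2k)/\epsilon)$ queries per arrival;*
3. *its communication is $O\big(k\log(\epsilon^{-1}\log(4m))\big)$.*

*Proof.* **Merging at one threshold.** Put $r=\sqrt m$. We claim that
$$\tau\le\frac{\mathrm{OPT}}{2k}\quad\Longrightarrow\quad f(\mathrm{Merge}(\tau))\ge\frac{2k\tau}{1+r}.\tag{2}$$
Let $a=|A|$. If $a=k$, then $f(A)\ge k\tau$, which suffices. Otherwise no local sieve is full. By (1) and submodularity, every element has gain less than $\tau$ with respect to $U$. Hence
$$\mathrm{OPT}\le f(U)+k\tau,\tag{3}$$
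and so $f(U)\ge k\tau$. If $|U|\le k$, then Merge returns $U$, which again suffices.

In the remaining case $a<k<|U|\le ma$. Imagine continuing the greedy process until it exhausts $U$. It makes at most $(m-1)a$ additions, whose gains are non-increasing and sum to $f(U)-f(A)$. The first $k-a$ additions therefore collect at least the fraction $\varphi=\frac{k-a}{(m-1)a}<1$ of this sum. It follows that
$$
\begin{aligned}
f(S)&\ge(1-\varphi)f(A)+\varphi f(U)\\
&\ge\tau\Big(a+\frac{(k-a)^2}{(m-1)a}\Big)
=\tau\Big(\frac{2k}{1+r}+\frac{(k-ra)^2}{(m-1)a}\Big).
\end{aligned}
$$
The equality uses $m-1=(r-1)(r+1)$. This proves (2).

**Approximation guarantee.** No source has dropped a threshold that is at least $\tau_1$. Take $\tau\in\Gamma$ with $b/k<\tau\le(1+\epsilon)b/k$. Every $S_{i,\tau}$ has value at most $b$, so none is full, and (3) gives $\mathrm{OPT}\le(m+2)b$. With $\tau_{\ell+1}=(1+\epsilon)\tau_\ell$, we thus have $\tau_1\le\mathrm{OPT}/(2k)<\tau_{\ell+1}$.

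By (2), the search maintains two invariants: $f(\mathrm{Merge}(\tau_u))\ge2\rho_mk\tau_u$ and $\tau_v>\mathrm{OPT}/(2k)$. At termination $\tau_v=(1+\epsilon)\tau_u$, which gives the first statement.

**Memory, queries and communication.** The local bounds are those of Sieve-Streaming++. There are $O(1+\log\ell)$ calls to Merge, where $\ell=O(\log(4m)/\epsilon)$, and each publishes at most $k$ elements. ∎

## 4 The Cost of Any Better Ratio

We now show that $\rho_m$ is optimal for silent algorithms, and that it remains a barrier until the communication becomes large. Throughout this section,
$$r=\sqrt m,\qquad H=2r+2,\qquad\text{so that}\quad\rho_m=2/H.$$

### 4.1 The Hard Function

We build a function with a small set of *marked* elements whose joint value is almost $H$. The same number of unmarked elements will be worth at most about $2$. A source working alone will be unable to recognize a marked element when it arrives.

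Fix an integer $P\ge2$ and let $p=P-1$. The ground set consists of disjoint *levels* $V_{i,t}$, for $i\in[m]$ and $t\in[p]$. Each level contains one marked element $o_{i,t}$. Source $i$ will receive $V_{i,1},\dots,V_{i,p}$ in this order.

For $t\in[P]$ and $c>0$, define
$$\theta_t=\ln\frac{P}{P+1-t},\qquad\mu_t(c)=\max\Big\{e^{-c},\ e^{-(rc+\theta_t)/(r+1)}\Big\}.$$
For $t\in[p]$, let $w_t=(\theta_{t+1}-\theta_t)/r$. Since $r(c+w_t)+\theta_t=rc+\theta_{t+1}$, we have
$$\mu_t(c+w_t)\le\mu_{t+1}(c)\le\mu_t(c).$$
We may therefore define
$$\nu_t(c)=\mu_t(c)-\mu_{t+1}(c)\ge0,\qquad q_t(c)=\frac{\mu_t(c+w_t)}{\mu_{t+1}(c)}\in(0,1].$$

The unmarked elements of a set $S$ determine *loads*, and its marked elements determine *discounts*:
$$z_{i,t}(S)=\sum_{u\le t}w_u\,\big|(S\cap V_{i,u})\setminus\{o_{i,u}\}\big|,\qquad Q_{i,t}(S,c)=\prod_{u<t:\ o_{i,u}\in S}q_u(c).$$
Write $x_+=\max\{x,0\}$. The function has one *local part* for each level and one *common part*:
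$$
\begin{aligned}
F_{i,t}(S)&=\int_0^\infty\nu_t(c)\Big[c-\big(c-z_{i,t}(S)\big)_+\,Q_{i,t}(S,c)\,\mathbf 1[o_{i,t}\notin S]\Big]dc,\\
F_0(S)&=\int_0^\infty\mu_P(c)\Big[c-\Big(c-\sum_{i}z_{i,p}(S)\Big)_+\prod_{i}Q_{i,P}(S,c)\Big]dc,\\
F(S)&=F_0(S)+\sum_{i=1}^m\sum_{t=1}^pF_{i,t}(S).
\end{aligned}
$$
Let $F^\circ$ be given by the same formulas with every element treated as unmarked. It does not depend on where the marks are.

Each bracket can be viewed as the content of a container of capacity $c$. An unmarked element of level $t$ pours $w_t$ into every container that it reaches. A marked element instead fills some of these containers completely. We chose $q_t$ so that the two actions have equal gain when all these containers carry the same load. All sources pour into the common part, so its value can be collected only once.

**Lemma 1.** *Let $\eta\ge3/\sqrt P$. The function $F$ has the following properties.*

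- *(a) It is monotone and submodular, with $F(\varnothing)=0$ and $F(S)\le H$ for all $S$.*
- *(b) The set $O$ of the $mp$ marked elements has $F(O)\ge(1-\eta)H$.*
- *(c) If $S$ contains no marked element, then $F(S)\le1+\eta+|S|/(mP)$.*
- *(d) If $S\subseteq V_{i,1}\cup\dots\cup V_{i,t}$ contains none of $o_{i,1},\dots,o_{i,t-1}$, then $F(S)=F^\circ(S)$.*

The proof is in Appendix A. Property (d) is an exact identity for sets of any size, so no bound on the number of queries is needed.

### 4.2 The Lower Bound

We arrange many copies of $F$ in geometrically growing scales. While a scale is arriving, the algorithm cannot tell whether anything of value will follow. It must therefore pay for every scale.

**Theorem 2.** *For every $m\ge2$ and $0<\epsilon\le1$ there is $\lambda=\lambda(m,\epsilon)>0$ with the following property. Let $k\ge2000m/\epsilon^3$, $C\ge1/\lambda$ and $k\le M\le\lambda N$. Suppose that a randomized algorithm with memory $M$ has expected value at least $(1+\epsilon)\rho_m\mathrm{OPT}$ on every $C$-bounded input of length $N$. Then there is a distribution over such inputs on which, in expectation, it*

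1. *publishes at least $\lambda k\min\{\log C,N/M\}$ elements before the last step, and*
2. *makes at least $\lambda\min\{k\log C,N/M\}$ synchronizations.*

*In particular, no such algorithm is silent.*

*Proof.* **Parameters.** Set
$$\eta=\frac\epsilon6,\qquad\delta=\frac\eta H,\qquad P=\Big\lceil\frac9{\eta^2}\Big\rceil,\qquad D=\frac{\delta N}{3mp^2M},\qquad K=\log_{1/\delta}C-1.$$
The assumption on $k$ gives $\eta k/(mp)\ge1$. For small enough $\lambda$, we also have $D\ge1$ and $K\ge1$. Define the positive integers
$$J=\lfloor\min\{K,D\}\rfloor,\quad T=\Big\lfloor\min\Big\{\frac{\eta k}{mp},\frac DJ\Big\}\Big\rfloor,\quad g=\Big\lfloor\frac{k}{mpT}\Big\rfloor,\quad L=gT,\quad n=\Big\lceil\frac{pM}{\delta g}\Big\rceil.$$
They satisfy
$$JT\le D,\qquad(1-\eta)\frac{k}{mp}\le L\le\frac{k}{mp}.\tag{4}$$

**The inputs.** A *copy* is an instance of $F$ with $n$ elements per level. The marks are uniform in their levels and independent across all levels and copies.

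The stream begins with a special element $e_1$, followed by $J$ *scales*. Each scale consists of $T$ consecutive *epochs*, and each epoch delivers $g$ new copies in $p$ *stages*. In stage $t$, every source $i$ receives level $V_{i,t}$ of each of these $g$ copies. The order within a stage is fixed independently of the marks. For example, the sources may take turns.

Since $k\le M$, the number of elements in all copies is
$$JLmpn\le Jk+\frac{JTmp^2M}{\delta}\le\frac{2JTmp^2M}{\delta}\le\frac{2N}3\le N-2.$$
We pad the stream to length $N$ with elements that contribute nothing. The last step thus lies outside all epochs.

On this stream we consider $J$ objectives. For $j\in[J]$, let
$$f_j(S)=LH\cdot\mathbf 1[e_1\in S]+\sum_{h=1}^j\delta^{-h}\sum_{G\text{ in scale }h}F_G(S\cap G),$$
where $F_G$ is the function of copy $G$. By (4), the marked elements of scale $j$ form a feasible set. Lemma 1(a) and (b) therefore give
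$$(1-\eta)LH\delta^{-j}\le\mathrm{OPT}(f_j)\le2LH\delta^{-j}\le\delta^{-J-1}LH\le C\cdot f_j(\{e_1\}).\tag{5}$$
So all these inputs are $C$-bounded.

**Unpublished copies lose their marks.** Run the algorithm on $f_j$. Call a copy *leaked* if one of its elements is published during its epoch. Call it *caught at stage $t$* if none of its elements is published up to the end of stage $t$, and $t$ is the first stage at whose end one of its marked elements is stored. If a copy is neither leaked nor caught, all its marked elements have been discarded by the end of its epoch.

Fix a copy $G$ and a stage $t$. Condition on the algorithm's random bits and on all marks except the $m$ marks of $G$ in stage $t$. The run before this stage is then determined. Let $\mathcal E$ be the event that no element of $G$ is published up to the end of stage $t$ and no marked element of $G$ is stored at the end of an earlier stage. If $\mathcal E$ has already failed when stage $t$ begins, then $G$ is not caught at this stage. Suppose it has not.

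Until an element of $G$ is published, every query in stage $t$ meets $G$ in a set held by a single source. This set lies in levels at most $t$ and contains no earlier mark. By Lemma 1(d), the answer does not depend on the $m$ remaining marks. By induction, the whole run is independent of these marks until an element of $G$ is published or the stage ends.

Hence the conditioning determines whether $\mathcal E$ occurs. If it does, the conditioning also determines the stored elements at the end of the stage. Each stored element of $G$ from stage $t$ is then marked with probability $1/n$. Let $X_{G,t}$ be the number of private elements of $G$ held at the end of stage $t$. A union bound gives
$$\Pr[G\text{ is caught at stage }t]\le\mathbb E[X_{G,t}]/n.$$

For each stage of an epoch, $\sum_GX_{G,t}\le M$. The expected number of caught copies is therefore at most $pM/n\le\delta g$ per epoch, and at most $\delta L$ per scale.

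**Every scale must leak.** Let $Y_j$ be the expected number of leaked copies of scale $j$ in the run on $f_j$, and let $S$ be the output. We bound $\delta^{-j}f_j(S)$ in three parts.

- The element $e_1$ and the earlier scales contribute at most $2\delta LH=2\eta L$.
- Each leaked or caught copy of scale $j$ contributes at most $H$. In expectation, these give at most $HY_j+\eta L$.
- By Lemma 1(c) and (4), the other copies of scale $j$ contribute at most $(1+\eta)L+k/(mP)\le(2+3\eta)L$.

Thus $\delta^{-j}\,\mathbb E f_j(S)\le(2+6\eta)L+HY_j$. On the other hand, the assumed guarantee and (5) give
$$\delta^{-j}\,\mathbb E f_j(S)\ge2(1+6\eta)(1-\eta)L\ge(2+8\eta)L,$$
where we used $\eta\le1/6$. Hence $Y_j\ge2\delta L$.

**Summing over scales.** The functions $f_j$ and $f_J$ agree on every set that can be queried up to the end of scale $j$. So the run on $f_J$ also leaks $Y_j$ copies of scale $j$ in expectation, and at least $2\delta JL$ copies in total.

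Each leaked copy accounts for a distinct published element. Each epoch with a leaked copy contains a synchronization, and an epoch has only $g$ copies. In expectation, the run on $f_J$ therefore publishes at least $2\delta JL$ elements before the last step and synchronizes at least $2\delta JT$ times. Finally,
$$JL\ge\frac{(1-\eta)k}{2mp}\min\{K,D\},\qquad JT\ge\frac14\min\Big\{\frac{\eta kK}{mp},D\Big\}.$$
Since $K\ge\frac12\log_{1/\delta}C$, and $D$ is $N/M$ times a constant depending only on $m$ and $\epsilon$, both statements follow for small enough $\lambda$. ∎

## 5 Implications for Communication and Synchronization

Theorem 2 shows that the $O(k\log C)$ communication of Batch-Sieve-Streaming++ is optimal on long streams, for every fixed $m\ge2$ and small fixed $\epsilon$. The other terms in the lower bounds are tight as well. To see this, we modify the buffered sieve of Kazemi et al. so that it processes thresholds from high to low.

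**Theorem 3.** *Let $0<\epsilon\le1$, $C\ge2$ and $1\le M\le N$. On $C$-bounded inputs, a deterministic algorithm with memory $M$ achieves the ratio $1/(2+2\epsilon)$. It uses $O(\frac k\epsilon\min\{\log C,N/M\})$ communication and $O(\min\{\frac k\epsilon\log C,N/M\})$ synchronizations.*

*Proof.* The sieves are kept in shared memory, and the arrivals are buffered at their sources in batches of $M$ elements in total. The last batch may be shorter.

When a batch is complete, update $b$ with its singleton values. Then visit the grid thresholds in decreasing order, skipping those above all singleton values seen so far. If $\tau\ge b/(2k(1+\epsilon))$, pass the whole batch through $S_\tau$ and update $b$. Each source tests its own elements and publishes those that are accepted. At the first smaller threshold, drop it and all lower ones, and discard the rest of the batch.

**Approximation guarantee.** The largest $\tau\in\Gamma$ with $\tau\le\mathrm{OPT}/(2k)$ is never dropped. By (1), its sieve has value at least $\min\{k\tau,\mathrm{OPT}-k\tau\}\ge\mathrm{OPT}/(2+2\epsilon)$. We return the best sieve.

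**Cost of one batch.** Let $\sigma$ be the last threshold processed, and let $b'\le2k(1+\epsilon)\sigma$ be the value of $b$ just before it is processed. Each sieve with $\tau>\sigma$ has at most $b'/\tau$ elements after the batch. Summing over the grid, at most $k+2k(1+\epsilon)/\epsilon$ elements are published. There are $\lceil N/M\rceil$ batches, and each causes at most one synchronization.

**Total cost.** Every processed threshold is at least $f(\{e_1\})/(4k)\ge\mathrm{OPT}/(4kC)$. Its sieve accepts at most $\min\{k,\mathrm{OPT}/\tau\}$ elements over the whole run. The $O(\log C/\epsilon)$ thresholds up to $\mathrm{OPT}/k$ contribute at most $k$ each, and the larger ones contribute $O(k/\epsilon)$ together. This also bounds the number of synchronizations, since each publishes an element. ∎

Theorems 2 and 3 together give the following.

**Corollary 1.** *Fix $m\ge2$ and $\rho$ with $\rho_m<\rho<1/2$. Let $M\ge k$, and let $k$, $C$ and $N/M$ be sufficiently large. For ratio $\rho$ on $C$-bounded inputs, the optimal worst-case expected communication is $\Theta(k\min\{\log C,N/M\})$, and the optimal worst-case expected number of synchronizations is $\Theta(\min\{k\log C,N/M\})$. One deterministic algorithm attains both bounds.*

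## 6 Conclusion

Multi-source submodular streaming has a sharp threshold at the ratio $1/(1+\sqrt m)$. Below it, the sources can work alone and exchange $O(k)$ elements at the end. Above it, on long streams, they need $\Omega(k\log C)$ separate synchronizations, which is already enough to approach $1/2$.

Our lower bounds count elements in the oracle model, and we have not proved a bound in bits for explicitly represented functions. The constants in Corollary 1 depend on $m$ and $\rho$, and their optimal dependence remains open.

## Appendix A. Proof of Lemma 1

All integrals are over $c\in(0,\infty)$. The density $\mu_t(c)$ equals $e^{-c}$ for $c\le\theta_t$, and $e^{-\theta_t}e^{-r(c-\theta_t)/(r+1)}$ for $c\ge\theta_t$. Direct integration gives
$$\int\mu_t(c)\,dc=1+\frac{e^{-\theta_t}}r,\qquad W_t:=\int c\,\mu_t(c)\,dc=1+\frac{e^{-\theta_t}(r\theta_t+2r+1)}m.$$
We have $\theta_1=0$, $\theta_P=\ln P$ and $e^{-\theta_t}-e^{-\theta_{t+1}}=1/P$. Using $r\ge1$ and $\ln P+3\le3\sqrt P$, we obtain
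$$\int\nu_t(c)\,dc=\frac1{rP},\qquad m(W_1-1)=2r+1,\qquad0\le m(W_P-1)\le\frac{3r}{\sqrt P}.\tag{6}$$

**Property (a).** Every bracket in the definition of $F$ has the form
$$c-(c-z(S))_+\prod_{o\in S\cap O}a_o,$$
where $z$ is additive and non-negative and each $a_o\in[0,1]$. Let the random set $R$ contain each $o\in O$ independently with probability $1-a_o$. The bracket equals
$$\mathbb E\min\{c,\ z(S)+c\,|S\cap R|\}.$$
A non-negative additive function truncated at $c$ is monotone, submodular and zero at $\varnothing$. Non-negative mixtures preserve these properties.

Each bracket is at most $c$, and $\sum_t\nu_t=\mu_1-\mu_P$. By (6),
$$F(S)\le m(W_1-W_P)+W_P=H-(m-1)(W_P-1)\le H.$$

**Property (b).** At $S=O$, every local bracket equals $c$. By (6), the local parts sum to
$$m(W_1-W_P)\ge2r+1-3r/\sqrt P.$$
The common part is $\int c\,\mu_P(c)(1-\pi(c))\,dc$, where $\pi(c)=\prod_{t=1}^pq_t(c)^m\le1$. We claim that
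$$\pi(c)\le\sqrt{2e^c/P}.\tag{7}$$

This is trivial for $c>\ln P$. Otherwise, let $s\in[P]$ be the first index with $\theta_s\ge c$. Consecutive values of $\theta_t$ differ by at most $\ln2$, so $\theta_s\le c+\ln2$. For $s\le t\le p$, we have $\mu_t(c)=\mu_{t+1}(c)=e^{-c}$ and $\mu_t(c+w_t)\le e^{-rw_t/(r+1)}\mu_t(c)$. Since $m/(r+1)\ge1/2$, this gives
$$q_t(c)^m\le e^{-(\theta_{t+1}-\theta_t)/2}.$$
Multiplying over $t\ge s$ proves (7).

As $\mu_P(c)\ge e^{-c}$, we conclude that
$$F_0(O)\ge\int ce^{-c}\,dc-\sqrt{\frac2P}\int ce^{-c/2}\,dc=1-4\sqrt{\frac2P}\ge1-\frac6{\sqrt P}.$$
Therefore $F(O)\ge H-(3r+6)/\sqrt P\ge(1-\eta)H$.

**Property (c).** Suppose that $S$ has no marked element. By (6), $F_0(S)\le W_P\le1+\eta$, and
$$F_{i,t}(S)=\int\nu_t(c)\min\{c,z_{i,t}(S)\}\,dc\le\frac{z_{i,t}(S)}{rP}.$$
An element of $V_{i,u}$ adds $w_u$ to each of the $P-u$ loads $z_{i,u},\dots,z_{i,p}$. Moreover,
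$$w_u=\frac1r\ln\Big(1+\frac1{P-u}\Big)\le\frac1{r(P-u)}.$$
So the local parts sum to at most $|S|/(r^2P)=|S|/(mP)$.

**Property (d).** If $o_{i,t}\notin S$, then $S$ has no marked element and there is nothing to prove. Otherwise, let $S'=S\setminus\{o_{i,t}\}$ and $z=z_{i,t}(S')$. Since $F(S')=F^\circ(S')$, it suffices to show that $o_{i,t}$ has the same gain at $S'$ under both functions.

Under either function, this element affects only the common part and the local parts $(i,j)$ with $j\ge t$. All of them have load $z$ at $S'$, because $S'$ contains nothing from other sources or later levels. Their densities sum to $\mu_P+\sum_{j\ge t}\nu_j=\mu_t$.

Under $F^\circ$, the element raises each of these loads by $w_t$. Its gain is
$$\int\mu_t(c)\big[(c-z)_+-(c-z-w_t)_+\big]dc=\int\big[\mu_t(c)-\mu_t(c+w_t)\big](c-z)_+\,dc.$$
Here we shifted the variable in the second term, using $z\ge0$.

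Under $F$, the element fills part $(i,t)$ completely. In every other affected part, it fills the fraction $1-q_t(c)$ of the remaining capacity. Its gain is
$$\int\big[\nu_t(c)+\mu_{t+1}(c)(1-q_t(c))\big](c-z)_+\,dc.$$
By the definitions of $\nu_t$ and $q_t$, the bracket equals $\mu_t(c)-\mu_t(c+w_t)$. The two gains are equal. ∎
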